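\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Cov}{Cov}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\pE{\widetilde{\mathbb{E}}}
\newcommand\T{\mathrm{T}}
\newcommand\qed{\hfill$\square$}

\title{Nearly Sample-Optimal Learning of Well-Conditioned\\
Multi-output Polynomial Networks\\
on High-Dimensional Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-output polynomial network computes $m$ quadratic forms in $d$ variables
from $k$ shared hidden units. Counting parameters suggests that sharing can
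divide the sample size by $m$, but selecting shared units is an NP-hard tensor
problem. We show that almost all of this saving is available in polynomial time
when the inputs are Gaussian, the hidden layer has full row rank and bounded
condition number, and $d$ is large. The sample size is governed by the density
$\alpha$ of the output layer, the largest ratio of size to rank among its sets
of rows. Every estimator needs about $\alpha d$ samples. For each fixed
$\epsilon>0$, we give a polynomial-time algorithm that uses
$\alpha d\,(m\alpha)^{\epsilon}+(m\alpha)^{O(1/\epsilon)}$ samples, up to factors
polylogarithmic in the dimensions, the accuracy and a condition number of the
output layer. It needs no genericity, tolerates Gaussian label noise, and returns
a network with at most $k(k+1)/2$ units. For a random output layer with $m\le k$,
the leading term is $dk^{1+\epsilon}/m$, against $dk$ for fitting the outputs
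separately. The main idea is to solve the convex relaxation of basis selection on
the labels alone, where it cannot fit the noise in the gradient.
\end{abstract}

\section{Introduction}

Polynomial networks (PNs) are neural networks with squared activations
\cite{livni}. Blondel, Niculae, Otsuka and Ueda \cite{blondel} made them
vector-valued by letting all outputs use one set of hidden units, which they call
a \textbf{shared basis}. In their experiments, such networks generalized better
than one network per output. Their theory concerns optimization, and leaves a
basic question unanswered: how much data does sharing save, and how much of that
saving can an efficient algorithm obtain?

A parameter count is encouraging. A network with $k$ units, $d$ inputs and
$m\le k$ outputs has about $kd$ parameters, and each sample reveals $m$ numbers.
One may therefore hope to learn it from $kd/m$ samples. A single output, taken by
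itself, requires about $kd$.

The obstacle is \textbf{basis selection}. To find a unit that serves many outputs,
the group lasso method of \cite{blondel} forms gradient matrices
$\Gamma_1,\dots,\Gamma_m$ and seeks
\begin{equation}
\max_{\|h\|=1}\ \big\|(h^\T\Gamma_c h)_{c\in[m]}\big\|
=\max_{\|s\|=1}\ \Big\|\sum_{c=1}^m s_c\Gamma_c\Big\|.
\label{eq:selection}
\end{equation}
This is a tensor spectral norm, which is NP-hard to compute \cite{hillar}, and
the guarantee in \cite{blondel} loses a factor $\sqrt m$. Random data does not
obviously help. The empirical gradient resembles a spiked tensor, for which the
known polynomial-time methods need a much stronger signal than exhaustive search
does \cite{richard,hss,zhangxia}. A heuristic calculation for tensor unfolding
gives a threshold of $kd/\sqrt m$ samples.

A network, however, supplies more than its gradient. The distribution of its
\textbf{labels} shows which output directions $s$ make \eqref{eq:selection}
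large, and estimating that distribution's cumulants costs nothing in $d$. We turn
this observation into an algorithm.

\textbf{Our contributions.} We assume Gaussian inputs, Gaussian label noise
(possibly zero), and linearly independent hidden units with bounded condition
number. The output layer is arbitrary.

1) We identify the \textbf{density} $\alpha$ of the output layer as the quantity
that measures sharing. Every estimator needs $\alpha d$ samples up to a
logarithmic factor, even if it is given the output layer.
(\S\ref{sec:formulation})

2) We develop a \textbf{label-guided} basis selection step. A semidefinite program
on label cumulants replaces the search over $s$, and a single eigendecomposition
then treats all promising directions at once. (\S\ref{sec:algorithm})

3) We prove that the resulting polynomial-time algorithm \textbf{nearly attains
the lower bound}, up to $(m\alpha)^\epsilon$ and logarithmic factors, once $d$
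exceeds a polynomial in $m\alpha$ of degree $O(1/\epsilon)$
(Theorem~\ref{thm:main}). One logarithmic factor depends on the conditioning of
the output layer. (\S\ref{sec:analysis})

\begin{table}[t]
\caption{Sample sizes for a Gaussian output layer with $m\le k\le d/2$, Gaussian
inputs, a well-conditioned hidden layer and negligible noise. Constants and
logarithmic factors are omitted.}
\label{table:rates}
\centering
\begin{tabular}{lcc}
\toprule
Method & Samples & Source\\
\midrule
Any estimator (lower bound) & $dk/m$ & Proposition~\ref{prop:lower}\\
One model per output & $dk$ & \cite{caizhang,ccg}, Proposition~\ref{prop:lower}\\
Algorithm~\ref{alg} & $dk^{1+\epsilon}/m+k^{O(1/\epsilon)}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms,
$\|\cdot\|_F$ for the Frobenius norm, and $\sym(B)=(B+B^\T)/2$. For a tuple
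$R=(R_1,\dots,R_m)$ of symmetric matrices, we set
\[
R(s)=\sum_c s_cR_c,\qquad
G(R)=\big(\tr R_cR_{c'}\big)_{c,c'\in[m]},\qquad
\|R\|_\sharp=\Big\|\sum_cR_c^2\Big\|^{1/2}.
\]
Thus $\|R\|_F^2=\tr G(R)$. An $m\times m$ matrix $B$ acts on the output index by
$(B\cdot R)_c=\sum_{c'}B_{cc'}R_{c'}$, while $PRP$ means $(PR_cP)_c$. We identify
a subspace with its orthogonal projector and write $P\vee Q$ for the sum of two
subspaces.

\textbf{Quadratic networks.} Nuclear norm minimization recovers one quadratic form
of rank $k$ from $O(kd)$ Gaussian samples \cite{caizhang,ccg}. Gradient methods
for this single-output problem have been analyzed in detail
\cite{mannelli,benarous,martin}. For several outputs, there are results on
optimization \cite{blondel,kazemipour} and on the width of regularized solutions
\cite{shenouda}. Moment methods learn ReLU networks with at least as many outputs
as units from polynomially many samples \cite{gklw}. We know of no earlier
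polynomial-time guarantee near $kd/m$ for growing $k$ and $m$.

\textbf{Multi-index models.} A polynomial of a fixed number of linear features can
be learned from a number of samples nearly linear in $d$ \cite{chenmeka}. When the
link function is known, spectral methods can weight each sample by a
matrix-valued function of its label \cite{defilippis}. Our selection step has this
form. Here the link is unknown, and the dependence on $k$ and $m$ is the question.

\textbf{Techniques we build on.} Label moments of quadratic maps are used in
\cite{cllz} to learn smoothed generative models. We do not try to recover the map
from its labels. Our convex program adapts the minimum-norm pseudo-distributions
of list-decodable regression \cite{kkk,ry}. Taking differences of samples comes
from \cite{caizhang,ccg}. Our completion step resembles higher-order orthogonal
iteration \cite{zhangxia}. Our output whitening is analyzed through Tyler's map
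\cite{tyler} and radial isotropy \cite{barthe,forster,hardt}.

\section{A measure of sharing}
\label{sec:formulation}

Let $H\in\R^{k\times d}$ be the hidden layer, with rows $h_r$, and let
$V\in\R^{k\times m}$ be the output layer, with non-zero rows $v_r$. As in
\cite{blondel}, the network is the tuple $W$ with
$W_c=\sum_{r=1}^kv_{r,c}h_rh_r^\T$. We observe independent samples
\begin{equation}
x\sim N(0,I_d),\qquad y_c=x^\T W_cx+\xi_c\quad(c\in[m]),\qquad
\xi\sim N(0,\sigma^2I_m)\ \text{independent of }x.
\label{eq:model}
\end{equation}
We measure the error of an estimate $\hat W$ by $\|\hat W-W\|_F^2$. This is half
the variance of the prediction error, summed over the outputs.

\textbf{Density.} A set $J$ of units has about $|J|d$ parameters, and it affects
the labels only within the span of its output weights. This leads us to define
\[
\alpha(V)=\max_{\emptyset\ne J\subseteq[k]}\
\frac{|J|}{\dim\Span\{v_r:r\in J\}}.
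\]
Rows in general position give $\alpha=\max(1,k/m)$. Parallel rows, and in
particular a single output, give $\alpha=k$.

\begin{proposition}[Lower bounds]
\label{prop:lower}
Fix $V$, with smallest and largest row norms $v_{\min}$ and $v_{\max}$.

(a) For any $n<\alpha(V)(d-k)$ inputs, there are two networks with output layer
$V$ that agree on those inputs and are at Frobenius distance at least
$\sqrt8\,v_{\min}$. Their hidden layers have singular values in $[1,\sqrt2]$.

(b) Let $d\ge\max(2k,100)$ and $\sigma>0$. There is an absolute constant
$\kappa_0$ with the following property. Suppose an estimator achieves
$\|\hat W-W\|_F^2<v_{\min}^2/2$ with probability at least $2/3$ in model
\eqref{eq:model}, for every $H$ with singular values in $[1,\kappa_0]$. Then it
uses
\[
n\ge\frac{\alpha(V)(d-k)}{12\log(1+12k^2v_{\max}^2/\sigma^2)}
\quad\text{samples}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:lower}.

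\textbf{Balance.} Ranks are discontinuous, so an algorithm needs a quantitative
form of density. For $S\succ0$, let
\[
\mathcal T(S)=\sum_{r=1}^k\frac{v_rv_r^\T}{v_r^\T S^{-1}v_r}.
\]
We call $V$ \textbf{$(t,\chi)$-balanced} if $\mathcal T(S_\star)\preceq tS_\star$
for some $S_\star$ with $I\preceq S_\star\preceq\chi I$. The algorithm is not given
$S_\star$, and its sample size depends on $\chi$ only through $\log\chi$.

\begin{proposition}[Density and balance]
\label{prop:balance}
If $V$ is $(t,\chi)$-balanced, then $t\ge\alpha(V)$. In particular, $t\ge1$ and
$k\le mt$. Conversely, for every $t>\alpha(V)$ there is a finite $\chi$ such that
$V$ is $(t,\chi)$-balanced.
\end{proposition}
This is a one-sided version of the radial isotropy theorem
\cite{barthe,forster,hardt}. Appendix~\ref{app:balance} gives the short argument.

\section{A greedy algorithm with label-guided basis selection}
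\label{sec:algorithm}

Like the method of \cite{blondel}, our algorithm alternates between selection and
refitting. It maintains a subspace $P\subseteq\R^d$, a model $\hat W=P\hat WP$,
and a positive definite matrix $S\in\R^{m\times m}$ that whitens the residual.

\textbf{Parameters.} Suppose the $k$ singular values of $H$ lie in $[1,\kappa]$.
Let $\ell$ be the smallest even integer that is at least $7/\epsilon$, and set
\begin{equation}
\begin{gathered}
\lambda=\frac1{5\kappa\sqrt t},\qquad b=3\kappa\lambda,\qquad
\tau=\frac{\lambda}{2(2\kappa)^\ell},\qquad
\eta=\frac{\tau^2}{\lambda\,k^{1/(2\ell)}},\\
\theta=\frac{\eta^\ell}4,\qquad
\nu=\frac{\eta^2}{b^2}\Big(\frac{b^4}{16m}\Big)^{1/\ell}.
\end{gathered}
\label{eq:params}
\end{equation}
All six numbers lie in $(0,1)$.

\textbf{Pairs.} Let $R=S^{-1/2}\cdot(W-\hat W)$ be the whitened residual. Take two
samples with inputs $x,x'$ and residuals $e,e'$, where $e_c=y_c-x^\T\hat W_cx$.
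They form a \emph{pair}
\[
g=\frac{x+x'}{\sqrt2},\qquad g'=\frac{x-x'}{\sqrt2},\qquad
z=\tfrac12S^{-1/2}(e-e').
\]
The vectors $g,g'$ are independent standard Gaussians, and
\begin{equation}
z_c=g^\T R_cg'+\zeta_c,\qquad \zeta\sim N\big(0,\tfrac12\sigma^2S^{-1}\big).
\label{eq:pair}
\end{equation}
The average $\Gamma_c$ of $z_c\sym(gg'^\T)$ over a batch of pairs is an unbiased
estimate of $R_c$. It plays the role of the gradient matrix in
\eqref{eq:selection}.

\textbf{What the labels reveal.} Let $K$ be the order-$\ell$ cumulant tensor of
$z$, divided by $(\ell-1)!$. We show in Appendix~\ref{app:guide} that
\begin{equation}
\langle K,s^{\otimes\ell}\rangle=\tr R(s)^\ell\ge\|R(s)\|^\ell .
\label{eq:cumulant}
\end{equation}
An accurate estimate $\hat K$ requires a number of pairs independent of $d$.
Maximizing \eqref{eq:cumulant} over $s$ is again a non-convex problem. We relax it
and use the relaxed solution directly, without rounding.

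\textbf{Guide matrices.} A \emph{pseudo-expectation} is a linear functional $\pE$
on polynomials in $s\in\R^m$ of degree at most $\ell+2$, such that $\pE f^2\ge0$
when $\deg f\le\ell/2+1$ and $\pE[(\|s\|^2-1)f]=0$ when $\deg f\le\ell$. We do not
normalize $\pE1$. These functionals form a semidefinite cone. We solve
\begin{equation}
\min_{\pE}\ \tfrac12\big\|\pE s^{\otimes\ell}-\hat K\big\|_F^2+\theta\,\pE1
\label{eq:sdp}
\end{equation}
to additive accuracy $\theta^2/2$. Let $\mathcal L$ be the space of polynomials of
degree at most $\ell/2$, with inner product $\pE[ff']$, modulo those of norm zero.
Its dimension $D$ is at most $(m+1)^{\ell/2}$. The \emph{guide matrices} are the
symmetric operators $M_1,\dots,M_m$ on $\mathcal L$ given by
$\langle f,M_cf'\rangle=\pE[s_cff']$, written in an orthonormal basis.

\begin{proposition}[The guide matrices detect every promising direction]
\label{prop:guide}
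Suppose $G(R)\preceq I$, $\|R\|_\sharp\le b$ and $\|\hat K-K\|_F\le\theta$. Then
$\sum_cM_c^2\preceq I$, and $\|M(a)\|\ge\nu$ for every unit vector $a$ with
$\|R(a)\|\ge\eta$.
\end{proposition}
The proof is in Appendix~\ref{app:guide}.

\textbf{Basis selection.} For a matrix $X$, let $\Top_\rho(X)$ be the span of its
right singular vectors with singular value above $2\rho/3$. Using fresh pairs, we
compute
\[
\Top_{\nu\eta}\Big(\sum_cM_c\otimes\Gamma_c\Big)\subseteq\R^D\otimes\R^d .
\]
We cut each vector of this space into $D$ blocks of length $d$, and let $Q$ be the
span of all the blocks. The two conclusions of Proposition~\ref{prop:guide} have
separate roles. The first keeps the noise in $\sum_cM_c\otimes\Gamma_c$ near
$\sqrt{d/n}$, as for a single output. The second ensures that every promising
direction retains a fraction $\nu$ of its signal. For fixed $\ell$ and $\kappa$,
this fraction is of order $(mt)^{-O(1/\ell)}$.

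\textbf{Completion.} Selection makes the weighted error of each unit small. These
errors could still point in a common direction, which would break the hypothesis
$\|R\|_\sharp\le b$ in a later round. We therefore start from $P_0=P\vee Q$ and
enlarge the subspace $\ell$ more times. In step $j$, we estimate the matrix that
stacks $P_jR_1,\dots,P_jR_m$, and we add its leading right singular vectors. The
next result shows that this halves the error in operator norm.

\begin{proposition}[Completion]
\label{prop:completion}
Let $A=S^{-1/2}\cdot W$ and $\Lambda=\diag(\|S^{-1/2}v_r\|)_{r\in[k]}$. Let
$P\subseteq P_0\subseteq\dots\subseteq P_\ell$ be subspaces with
$\|\Lambda H(I-P)\|\le\lambda$, and suppose that
\begin{align}
\|A(s)u\|&\le\eta&&\text{for all unit $s$ and all unit $u\perp P_0$},
\label{eq:sel}\\
\textstyle\sum_c\|P_jA_cu\|^2&\le\tau^2&&\text{for all $0\le j<\ell$ and all unit
$u\perp P_{j+1}$}.
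\label{eq:comp}
\end{align}
Then $\|\Lambda H(I-P_\ell)\|\le\lambda/2$.
\end{proposition}
The proof is in Appendix~\ref{app:completion}.

\textbf{Refitting and whitening.} Refitting on $P_\ell$ is a low-dimensional
problem. Afterwards, we move $S$ toward the covariance of the new residual. As the
well-learned units leave the residual, this magnifies the units that they were
hiding. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Label-guided training of a multi-output PN}
\label{alg}
\begin{algorithmic}[1]
\STATE $P\leftarrow\{0\}$,\quad $\hat W\leftarrow0$,\quad
$S\leftarrow(\kappa/\lambda)^2I$
\FOR{$T$ rounds, with fresh pairs for every estimate}
\STATE Estimate $\hat K$, solve \eqref{eq:sdp}, and form $M_1,\dots,M_m$
\label{line:cum}
\STATE Estimate $\Gamma_1,\dots,\Gamma_m$, compute $Q$, and set
$P_0\leftarrow P\vee Q$
\label{line:sel}
\STATE For $j=0,\dots,\ell-1$:\quad $P_{j+1}\leftarrow P_j\vee
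\Top_\tau\big(\text{average of }(z\otimes P_jg)\,g'^\T\big)$
\label{line:comp}
\STATE $P\leftarrow P_\ell$,\quad $\hat W\leftarrow\hat W+S^{1/2}\cdot
\big(\text{average of }z_c\sym(Pgg'^\T P)\big)_{c\in[m]}$
\label{line:refit}
\STATE With the new $\hat W$:\quad
$S\leftarrow S/4+S^{1/2}\big(\text{average of }zz^\T\big)S^{1/2}$
\label{line:cov}
\ENDFOR
\STATE Return $\Pi\hat W\Pi$, where $\Pi$ is spanned by $k$ leading eigenvectors
of $\sum_c\hat W_c^2$
\end{algorithmic}
\end{algorithm}

\section{Analysis of Algorithm 1}
\label{sec:analysis}

We count operations on real numbers and treat eigendecompositions as exact. The
batch sizes are specified in Appendix~\ref{app:sampling}.

\begin{theorem}[Sample complexity of Algorithm~\ref{alg}]
\label{thm:main}
Fix $\epsilon\in(0,1]$ and $\kappa\ge1$. Consider model \eqref{eq:model}, with the
labels scaled so that $\|W\|_F\le1$ and $\sigma\le1$. Assume that $H$ has rank $k$
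and singular values in $[1,\kappa]$, and that $V$ is $(t,\chi)$-balanced. For
$\delta\in(0,1)$, let $T=\lceil\log_2(25\kappa^4k\chi/\delta^2)\rceil$ and
$L=\log(3dmtT)$. Given $\epsilon,\kappa,k,t$ and $T$, Algorithm~\ref{alg} uses at
most
\[
n=CL^3\Big(d\,t\,(mt)^\epsilon\,T+(mt)^{c_0/\epsilon}\,T^4\Big)
\]
samples and time polynomial in $n$. Here $c_0$ is an absolute constant, and $C$
depends only on $\epsilon$ and $\kappa$. With probability at least $0.99$, it
returns a PN $\hat W$ with at most $k(k+1)/2$ shared units such that
\[
\|\hat W-W\|_F^2\le\delta^2+\frac{\chi k\sigma^2}{t}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\textbf{Comparison with the lower bound.} By Proposition~\ref{prop:balance}, we
may take $t=2\alpha(V)$ for every output layer. Once
$d\ge(mt)^{c_0/\epsilon}T^3$, the sample size is
$O(\alpha d\,(m\alpha)^\epsilon L^3T)$. With $\delta<v_{\min}/2$ and
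$\sigma^2=\delta^2/(\chi k)$, the algorithm reaches the accuracy required in
Proposition~\ref{prop:lower}(b). The two bounds then differ by
$(m\alpha)^\epsilon$ and by factors polylogarithmic in $d,m,\chi$ and $1/\delta$.

\textbf{Random output layers.} Suppose $V$ has i.i.d.\ centered Gaussian entries.
Its normalized rows are uniform on the sphere, so
$\mathcal T(I)\preceq O(1+k/m)\,I$ with probability at least $0.99$
\cite{vershynin}. We may take $\chi=1$ and $t=O(1+k/m)$, which gives the last row
of Table~\ref{table:rates}. For instance, a network with $m=k$ outputs is learned
from about $dk^\epsilon$ samples when $k$ is a small enough power of $d$. This is
nearly the cost of learning one unit.

\textbf{Noise.} Balance is preserved when $t$ increases. For bounded $\chi$, the
noise term is therefore $\sigma^2kd/n$, up to $(mt)^\epsilon$ and logarithmic
factors, as long as the first term of $n$ dominates. This is the noise variance
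times the number of parameters, divided by the sample size.

\section{Conclusion and future directions}

For well-conditioned hidden layers and high-dimensional Gaussian inputs, a
multi-output PN can be learned in polynomial time from nearly $\alpha d$ samples,
and substantially fewer do not suffice. In this regime, the hardness of basis
selection costs almost none of the benefit of a shared basis.

The additive term in Theorem~\ref{thm:main} has a large degree, and we do not claim
that Algorithm~\ref{alg} is practical. The theorem gives no improvement when $k$ is
comparable to $d$, and its output may have more than $k$ units. Two extensions seem
natural. One is to non-Gaussian inputs, for which \eqref{eq:cumulant} no longer
holds exactly. The other is to factorization machines, whose slices lose their low
rank when the diagonal is removed.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

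\section{Standard tools}

Throughout, $C$ denotes a constant that depends only on $\epsilon$ and $\kappa$
and may change from line to line. For a random matrix $Y$, we write
$\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$ and
$\mathsf v(Y)=\max(\|\E YY^\T\|,\|\E Y^\T Y\|)$. Let $q\ge2$, and suppose that $Y$
has at most $e^q$ rows and columns in total.

\textbf{(F1) Hypercontractivity} \cite{janson}. A polynomial $f$ of degree $j$ in
Gaussian variables, with values in a Euclidean space, satisfies
$\|f\|_{L^q}\le q^{j/2}\|f\|_{L^2}$.

\textbf{(F2) Gaussian matrices.} If $Y$ has jointly Gaussian centered entries,
then $\|Y\|_{L^q}\le C\sqrt{q\,\mathsf v(Y)}$. This follows by integrating the tail
bound of \cite[Theorem 4.1.1]{tropp}.

\textbf{(F3) Matrix averages.} The average $\bar Y$ of $n\le e^q$ independent
copies of $Y$ satisfies
\[
\|\bar Y-\E Y\|\le C\Big(\sqrt{q\,\mathsf v(Y)/n}+q\|Y\|_{L^q}/n\Big)
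\]
with probability at least $1-e^{-q}$. This is the matrix Rosenthal inequality
\cite[Theorem A.1]{cgt}, combined with symmetrization, Hermitian dilation and
Markov's inequality.

\textbf{(F4) Thresholding.} If $\|\hat X-X\|\le\rho/3$, then $\|Xu\|\le\rho$ for
every unit $u\perp\Top_\rho(\hat X)$, and
$\dim\Top_\rho(\hat X)\le9\|X\|_F^2/\rho^2$. The first claim is the triangle
inequality. The second follows from Weyl's inequality, since each singular value
of $\hat X$ above $2\rho/3$ corresponds to one of $X$ above $\rho/3$.

\section{Proofs}

\subsection{Lower bounds (Proposition \ref{prop:lower})}
\label{app:lower}

Let $J$ attain the maximum in $\alpha(V)$, let $\rho$ be the dimension of
$\Span\{v_r:r\in J\}$, and let $d'=d-k$. Consider matrices $U\in\R^{k\times d'}$
whose rows $u_r$ vanish for $r\notin J$. Let $W^U$ be the network with hidden layer
$[\,I_k\ \ U\,]$, whose singular values lie in $[1,(1+\|U\|^2)^{1/2}]$. Comparing
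off-diagonal blocks gives
\begin{equation}
\|W^U-W^{U'}\|_F^2\ge2\sum_r\|v_r\|^2\|u_r-u_r'\|^2
\ge2v_{\min}^2\|U-U'\|_F^2.
\label{eq:separation}
\end{equation}

\textbf{Part (a).} On an input $x=(a,w)\in\R^k\times\R^{d'}$, the outputs of $W^U$
and $W^{-U}$ differ by $4\sum_{r\in J}v_ra_r\langle u_r,w\rangle$. Agreement on $n$
inputs imposes at most $n\rho<|J|d'$ homogeneous linear equations on $U$. Choose a
solution with $\|U\|=1$ and apply \eqref{eq:separation} with $U'=-U$.

\textbf{Part (b).} Restrict the rows in $J$ to have entries $\pm1/\sqrt{d'}$. Since
$|J|\le d'$, at least half of these matrices have operator norm bounded by an
absolute constant \cite{vershynin}. This determines $\kappa_0$. By Hoeffding's
inequality, a Hamming ball of radius $|J|d'/4$ contains at most a fraction
$e^{-|J|d'/8}$ of the sign patterns. Greedy selection therefore yields
$N\ge\frac12e^{|J|d'/8}$ matrices of bounded norm with pairwise
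$\|U-U'\|_F^2\ge|J|\ge1$. Draw $U$ uniformly among them. By \eqref{eq:separation},
the estimator identifies $U$ with probability at least $2/3$.

Given $x$, the label depends on $U$ only through
$\sum_{r\in J}v_r\langle h_r,x\rangle^2$. This vector lies in a fixed space of
dimension $\rho$, and its expected squared norm is at most $12k^2v_{\max}^2$. By
the capacity formula for the Gaussian channel, $n$ samples carry at most
$\frac{n\rho}2\log(1+12k^2v_{\max}^2/\sigma^2)$ nats about $U$. Fano's inequality
requires at least
\[
\tfrac23\log N-\log2\ \ge\ |J|d'/12-2\log2\ \ge\ |J|d'/24,
\]
where we used $d'\ge50$. The claim follows from $|J|=\alpha(V)\rho$. \qed

\subsection{Density and balance (Proposition \ref{prop:balance})}
\label{app:balance}

Suppose $\mathcal T(S_\star)\preceq tS_\star$. The unit vectors $\hat v_r$
proportional to $S_\star^{-1/2}v_r$ satisfy
$\sum_{r\in J}\hat v_r\hat v_r^\T\preceq tI$ for every $J$. This matrix has trace
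$|J|$ and rank $\dim\Span\{v_r:r\in J\}$, so $t\ge\alpha(V)$.

For the converse, append the standard basis of $\R^m$ as $v_{k+1},\dots,v_{k+m}$.
Give weight $1/\alpha(V)$ to each original vector and weight zero to the new ones.
The weight of every subset is at most its rank. By Edmonds' description of the
matroid polytope \cite{edmonds}, these weights are the inclusion probabilities of
a random independent set. Extending that set gives a random basis $B$ with
$\pi_r=\Pr(r\in B)\ge1/\alpha(V)$ for $r\le k$. Define
\[
S(w)=\sum_{r=1}^{k+m}e^{w_r}v_rv_r^\T,\qquad
\phi(w)=\log\det S(w)-\langle\pi,w\rangle .
\]
By the Cauchy--Binet formula, every basis $B$ satisfies
$\log\det S(w)\ge\sum_{r\in B}w_r+\log\det\big((v_r)_{r\in B}\big)^2$. Averaging
over $B$ shows that $\phi$ is bounded below, so its gradient takes arbitrarily
small values. Since $\partial_r\phi=e^{w_r}v_r^\T S(w)^{-1}v_r-\pi_r$, for
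$t>\alpha(V)$ there is a $w$ with $e^{w_r}v_r^\T S(w)^{-1}v_r\ge1/t$ for all
$r\le k$. Hence $\mathcal T(S(w))\preceq tS(w)$. Rescaling $S(w)$ finishes the
proof. \qed

\subsection{Guide matrices (Proposition \ref{prop:guide})}
\label{app:guide}

\textbf{The cumulant.} Diagonalizing $R(s)$ shows that, for small $u\in\R$,
\[
\log\E\exp\big(u\,g^\T R(s)g'\big)=-\tfrac12\log\det\big(I-u^2R(s)^2\big)
=\sum_{j\ge1}\frac{u^{2j}}{2j}\tr R(s)^{2j}.
\]
The independent Gaussian vector $\zeta$ in \eqref{eq:pair} changes only the second
cumulant. This proves \eqref{eq:cumulant}. Thus $K$ is the symmetrization of the
tensor with entries $\tr(R_{c_1}\cdots R_{c_\ell})$.

Let $\Phi=\sum_cR_c\otimes R_c$. Writing each term as
$(R_c\otimes I)(I\otimes R_c)$ and applying Cauchy--Schwarz gives
$\|\Phi\|\le b^2$. Also, $\|\Phi\|_F^2=\|G(R)\|_F^2\le m$. Therefore
\begin{equation}
\|K\|_F^2\le\sum_{c_1,\dots,c_\ell}\big(\tr R_{c_1}\cdots R_{c_\ell}\big)^2
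=\tr\Phi^\ell\le m\,b^{2\ell-4}.
\label{eq:Knorm}
\end{equation}
The factor $m$ appears only once, although $K$ has $m^\ell$ entries.

\textbf{The upper bound.} For $\deg f\le\ell/2$, the sphere constraint gives
$\sum_c\pE(s_cf)^2=\pE f^2$. In particular, multiplication by $s_c$ preserves
polynomials of norm zero, so $M_c$ is well defined. The vector $M_cf$ is the
orthogonal projection of $s_cf$ onto $\mathcal L$, within the corresponding space
of degree $\ell/2+1$. Hence $\sum_c\|M_cf\|^2\le\|f\|^2$, which says that
$\sum_cM_c^2\preceq I$. The projection has no effect up to degree $\ell/2$, so
$M(a)^{\ell/2}1=\langle a,s\rangle^{\ell/2}$ and
\begin{equation}
\pE\langle a,s\rangle^\ell\le\|M(a)\|^\ell\ \pE1 .
\label{eq:power}
\end{equation}

\textbf{The lower bound.} Every moment of $\pE$ is at most $\pE1$ in absolute
value. The sublevel sets of \eqref{eq:sdp} are therefore compact, and a minimizer
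exists. Let $\mu_\star$ be its moment tensor of order $\ell$, and let $\mu$ be that
of the computed solution. The objective is $1$-strongly convex in this tensor, so
$\|\mu-\mu_\star\|_F\le\theta$.

Fix a unit vector $a$ with $\|R(a)\|\ge\eta$. By \eqref{eq:cumulant},
$\|K\|_F\ge\langle K,a^{\otimes\ell}\rangle\ge4\theta$. Adding a positive multiple
of evaluation at $a$ preserves feasibility, so optimality gives
$\langle\mu_\star-\hat K,a^{\otimes\ell}\rangle+\theta\ge0$. Consequently,
\[
\pE\langle a,s\rangle^\ell=\langle\mu,a^{\otimes\ell}\rangle
\ge\langle K,a^{\otimes\ell}\rangle-3\theta\ge\theta .
\]
Comparing the objective with its value at the zero functional gives
\[
\theta\,\pE1\le\tfrac12\big(\|\hat K\|_F^2+\theta^2\big)\le\|K\|_F^2,
\]
where we used $\theta\le\|K\|_F/4$. By \eqref{eq:power} and \eqref{eq:Knorm},
\[
\|M(a)\|^\ell\ge\frac{\theta^2}{\|K\|_F^2}
\ge\frac{\eta^{2\ell}}{16\,m\,b^{2\ell-4}}=\nu^\ell .
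\]
\qed

\subsection{Completion (Proposition \ref{prop:completion})}
\label{app:completion}

Write $\tilde v_r=S^{-1/2}v_r$, so that
$A_c=H^\T\diag(\tilde v_{r,c})_{r\in[k]}\,H$. Since the singular values of $H$ lie
in $[1,\kappa]$,
\begin{equation}
\|\Lambda Hu\|^2\le\sum_c\|A_cu\|^2\le\kappa^2\|\Lambda Hu\|^2
\qquad\text{for all }u.
\label{eq:column}
\end{equation}
For a projector $\Pi$, let $B_\Pi$ be the Gram matrix of the $k$ vectors
$\tilde v_r\otimes\Pi h_r$. Then
\begin{equation}
\sum_c\|\Pi A_cu\|^2=(Hu)^\T B_\Pi(Hu),\qquad
\|B_\Pi\|\le\|\Lambda H\Pi\|^2,\qquad
\tr B_\Pi=\|\Lambda H\Pi\|_F^2 .
\label{eq:schur}
\end{equation}
The identities follow by expansion. The inequality follows from the Schur product
theorem, because $B_\Pi$ is the entrywise product of $\Lambda H\Pi H^\T\Lambda$
with a positive semidefinite matrix whose diagonal entries equal one.

\textbf{A trace inequality.} By \eqref{eq:sel}, for all $s$ and all $u\perp P_0$,
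\[
\sum_{r'}\langle s,\tilde v_{r'}\rangle^2\langle u,h_{r'}\rangle^2
\le\|A(s)u\|^2\le\eta^2\|s\|^2\|u\|^2 .
\]
Let $\Pi\perp P_0$. Substitute $s=\tilde v_r$ and $u=\Pi h_r$, and sum over $r$.
This gives
\begin{equation}
\tr B_\Pi^2\le\eta^2\tr B_\Pi .
\label{eq:trace}
\end{equation}

\textbf{Counting large singular values.} Let $\tau_j=(2\kappa)^j\tau$. Let $\Pi_j$
be the span of the right singular vectors of $\Lambda H(I-P_j)$ with singular
value above $\tau_j$, and let $k_j=\dim\Pi_j$. Then $\Pi_j\perp P_j$, and the
projector $\Pi_j'=I-P_j-\Pi_j$ satisfies $\|\Lambda H\Pi_j'\|\le\tau_j$.

Take a unit vector $u\in\Pi_{j+1}$. By \eqref{eq:column}, \eqref{eq:comp} and
\eqref{eq:schur},
\begin{align*}
4\kappa^2\tau_j^2<\|\Lambda Hu\|^2
&\le\sum_c\Big(\|P_jA_cu\|^2+\|\Pi_j'A_cu\|^2+\|\Pi_jA_cu\|^2\Big)\\
&\le\tau^2+\kappa^2\tau_j^2+(Hu)^\T B_{\Pi_j}(Hu).
\end{align*}
Hence $(Hu)^\T B_{\Pi_j}(Hu)>2\kappa^2\tau_j^2\ge2\tau^2\|Hu\|^2$. The map $H$ is
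injective on $\Pi_{j+1}$, so $B_{\Pi_j}$ has at least $k_{j+1}$ eigenvalues above
$2\tau^2$. Since $\Pi_j\perp P$, we also have $\tr B_{\Pi_j}\le\lambda^2k_j$. Now
\eqref{eq:trace} yields
\[
k_{j+1}\le\frac{\eta^2\lambda^2}{4\tau^4}\,k_j=\frac{k_j}{4k^{1/\ell}} .
\]
As $k_0\le k$, we obtain $k_\ell<1$. Thus
$\|\Lambda H(I-P_\ell)\|\le\tau_\ell=\lambda/2$. \qed

\subsection{Sampling errors in one round}
\label{app:sampling}

From \eqref{eq:params} and $k\le mt$,
\begin{equation}
\tau^{-2}\le Ct,\qquad
(\nu\eta)^{-2}\le C\,t\,k^{3/\ell}(mt^2)^{2/\ell}\le C\,t\,(mt)^\epsilon .
\label{eq:sizes}
\end{equation}
Let
\[
p_1=\frac{9(m+1)^\ell}{(\nu\eta)^2}+\frac{9\ell m}{\tau^2},\qquad p=Tp_1 .
\]
We will see that $p$ bounds the dimension of $P$ throughout. Lines \ref{line:sel}
and \ref{line:comp} use batches of $n_1$ pairs, and lines \ref{line:cum},
\ref{line:refit} and \ref{line:cov} use batches of $n_0$ pairs, where
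\[
n_1=Cq^3(d+mp)\big((\nu\eta)^{-2}+\tau^{-2}\big),\qquad
n_0=CT\big(m^\ell\theta^{-2}+mp^2\lambda^{-2}+m^2\big).
\]
Here $q$ is a large enough constant multiple of $L$ that $e^q$ exceeds $n_1$,
$400(\ell+1)T$, and the total number of rows and columns of each matrix below.

\begin{lemma}[One round]
\label{lem:round}
Suppose that at the start of a round $\Cov(z)\preceq I$, $\|R\|_\sharp\le b$ and
$\dim P\le p-p_1$. Let $\hat W'$ and $S'$ be the updated model and whitening
matrix, and let $\Sigma=G(W-\hat W')+\frac12\sigma^2I$. With probability at least
$1-1/(100T)$, conditions \eqref{eq:sel} and \eqref{eq:comp} hold,
$\dim P_\ell\le\dim P+p_1$, and
\begin{equation}
\big\|S^{-1/2}\cdot(\hat W'-P_\ell WP_\ell)\big\|_F\le\frac\lambda2,\qquad
\Sigma+\tfrac3{16}S\preceq S'\preceq\Sigma+\tfrac5{16}S .
\label{eq:refit}
\end{equation}
\end{lemma}

\textbf{Proof.} We condition on all earlier batches at each step. Note that
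$\Cov(z)=G(R)+\Cov(\zeta)$, so both summands are at most $I$. Also $R_cu=A_cu$ for
$u\perp P$, because $\hat W=P\hat WP$.

\emph{Cumulant.} From $\ell$ independent copies $z^{(1)},\dots,z^{(\ell)}$, form
the tensor with entries
\[
\frac1{(\ell-1)!}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!
\prod_{j=1}^{|\pi|}\prod_{i\in\pi_j}z^{(j)}_{c_i},
\]
where $\pi$ ranges over the partitions of $[\ell]$, with blocks $\pi_j$ in any
fixed order. Its mean is $K$ by the moment--cumulant formula, and each entry has
variance at most $C$ by (F1). Let $\hat K$ be its average over the batch. Then
$\E\|\hat K-K\|_F^2\le Cm^\ell/n_0$. By Markov's inequality,
Proposition~\ref{prop:guide} applies except with probability $1/(400T)$.

\emph{Selection.} If $D=0$, then no unit $a$ has $\|R(a)\|\ge\eta$, and
\eqref{eq:sel} already holds. Otherwise, $\sum_cM_c\otimes\Gamma_c$ is an average
of copies of
\[
Y=M(z)\otimes\sym(gg'^\T),\qquad\text{with mean}\qquad X=\sum_cM_c\otimes R_c .
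\]
Given $g'$, the vector $z$ is centered Gaussian. Its covariance has norm at most
$\|Z\|^2+1$, where $Z=[R_1g',\dots,R_mg']$. Since $\sum_cM_c^2\preceq I$, we get
$\E[M(z)^2\mid g']\preceq(\|Z\|^2+1)I$. The matrix $Z$ is itself Gaussian, with
$\E Z^\T Z=G(R)\preceq I$ and $\E ZZ^\T=\sum_cR_c^2\preceq I$. Applying (F2) twice
gives $\|M(z)\|_{L^{3q}}\le Cq$.

H\"older's inequality and (F1) now give $\|Y\|_{L^q}\le Cq^2d$. To bound the
variance, view a unit vector $f\in\R^D\otimes\R^d$ as a $D\times d$ matrix $F$.
Then
\[
\|Yf\|\le\tfrac12\|M(z)\|\big(\|Fg\|\|g'\|+\|Fg'\|\|g\|\big),
\]
and $\E\|Fg\|^2=1$. Hence $\mathsf v(Y)\le Cq^2d$. By (F3), the average is within
$\nu\eta/3$ of $X$ except with probability $e^{-q}$.

We have $\|X\|_F^2=\sum_{c,c'}G(R)_{cc'}\tr M_cM_{c'}\le\sum_c\tr M_c^2\le D$. By
(F4), $\dim Q\le9D^2/(\nu\eta)^2$. Let $u\perp Q$ be a unit vector. For every unit
$f\in\R^D$, the vector $f\otimes u$ is orthogonal to the selected space, so
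$\|X(f\otimes u)\|\le\nu\eta$. For any unit $u'$, the vector $a=(u'^\T R_cu)_c$
therefore satisfies $\|M(a)\|\le\nu\eta$.

If $\|a\|>\eta$, then $\|R(a/\|a\|)\|\ge\|a\|>\eta$, and
Proposition~\ref{prop:guide} gives $\|M(a)\|\ge\nu\|a\|>\nu\eta$. This is a
contradiction. So $\|a\|\le\eta$ for all $u'$, which proves \eqref{eq:sel}.

\emph{Completion.} Now let $Y=(z\otimes P_jg)g'^\T$, where $\dim P_j\le p$. Its
mean stacks the matrices $P_jR_c$ and has squared Frobenius norm at most $m$. By
H\"older's inequality and (F1), $\|Y\|_{L^q}\le Cq^2\sqrt{mpd}$ and
$\|\E Y^\T Y\|\le Cmp$.

To bound $\E YY^\T$, take vectors $f_c\in P_j$ with $\sum_c\|f_c\|^2=1$, and set
\[
\psi=\sum_cz_c\langle f_c,g\rangle=g^\T Fg+\sum_c\zeta_c\langle f_c,g\rangle,
\qquad F=\sum_cR_cg'f_c^\T .
\]
We have $\E(\tr F)^2=\|\sum_cR_cf_c\|^2\le b^2\le1$ and
$\E\|F\|_F^2=\sum_{c,c'}G(R)_{cc'}\langle f_c,f_{c'}\rangle\le1$. Hence
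$\E\psi^2\le\E(\tr F)^2+2\E\|F\|_F^2+1\le4$. By (F1), $\E[\psi^2\|g'\|^2]\le Cd$,
so $\|\E YY^\T\|\le Cd$. By (F3), the average is within $\tau/3$ of its mean except
with probability $e^{-q}$. Then (F4) gives \eqref{eq:comp}, and this step adds at
most $9m/\tau^2$ dimensions.

\emph{Refitting.} The average in line \ref{line:refit} has mean
$P_\ell RP_\ell=S^{-1/2}\cdot(P_\ell WP_\ell-\hat W)$. Its expected squared
Frobenius error is at most
\[
\E\big[\|z\|^2\|P_\ell g\|^2\|P_\ell g'\|^2\big]/n_0\le Cmp^2/n_0 .
\]
The first part of \eqref{eq:refit} thus fails with probability at most $1/(400T)$.

\emph{Whitening.} The slices of $W-P_\ell WP_\ell$ and of $P_\ell WP_\ell-\hat W'$
occupy disjoint blocks, so their Gram matrices add. The first tuple is an
orthogonal projection of $W-\hat W$, so its Gram matrix is at most $G(W-\hat W)$.
The Gram matrix of the second is at most $\frac14\lambda^2S$. The new pairs
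therefore have covariance $S^{-1/2}\Sigma S^{-1/2}\preceq2I$. By (F1), the average
of $zz^\T$ has expected squared Frobenius error at most $Cm^2/n_0$. Its error is at
most $1/16$ except with probability $1/(400T)$, which gives the second part of
\eqref{eq:refit}.

The failure probabilities sum to at most $3/(400T)+(\ell+1)e^{-q}\le1/(100T)$.
\qed

\subsection{Sample complexity (Theorem \ref{thm:main})}
\label{app:main}

Let $S_\star$ witness that $V$ is balanced, and let
$\omega_i=2^{-i}\,25\kappa^4t+\sigma^2$. Write $N=W-PWP$ and $E=PWP-\hat W$, so
that $G(W-\hat W)=G(N)+G(E)$. We show that after $i$ successful rounds,
$\dim P\le ip_1$ and
\begin{align*}
&\text{(I1)}\ \ \|\Lambda H(I-P)\|\le\lambda,
&&\text{(I2)}\ \ \|S^{-1/2}\cdot E\|_F\le\lambda,\\
&\text{(I3)}\ \ G(W-\hat W)+\tfrac12\sigma^2I\preceq S,
&&\text{(I4)}\ \ S\preceq\omega_iS_\star .
\end{align*}
Here $\Lambda$ is defined from the current $S$, as in
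Proposition~\ref{prop:completion}.

\textbf{Initialization.} The singular values of $H$ are at least one, so
$\sum_r\|v_r\|^2\le\|W\|_F^2\le1$. With $S=(\kappa/\lambda)^2I=25\kappa^4t\,I$,
this gives $\|\Lambda\|\le\lambda/\kappa$ and hence (I1). The other three
invariants are immediate.

\textbf{The next round is well posed.} Invariant (I3) says that
$\Cov(z)\preceq I$. The whitened tuple $S^{-1/2}\cdot N$ has slices
$A_c(I-P)+(I-P)A_cP$. For a unit vector $u$, (I1) together with \eqref{eq:column}
and \eqref{eq:schur} gives
\[
\sum_c\|A_c(I-P)u\|^2\le\kappa^2\lambda^2,\qquad
\sum_c\|(I-P)A_cPu\|^2\le\kappa^2\lambda^2 .
\]
With (I2), we obtain $\|R\|_\sharp\le2\kappa\lambda+\lambda\le b$. So
Lemma~\ref{lem:round} applies, and we assume its conclusions.

\textbf{The invariants persist.} Primes denote values after the round.
Proposition~\ref{prop:completion} and \eqref{eq:refit} give
\begin{equation}
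\|\Lambda H(I-P')\|\le\lambda/2,\qquad\|S^{-1/2}\cdot E'\|_F\le\lambda/2 .
\label{eq:half}
\end{equation}
Since $S'\succeq S/4$, whitened norms at most double, which restores (I1) and
(I2). Invariant (I3) follows from \eqref{eq:refit}.

For (I4), observe that for any subspace $P$,
\begin{equation}
s^\T G(N)s=\|N(s)\|_F^2\le2\|W(s)(I-P)\|_F^2
\le2\kappa^2\sum_r\langle s,v_r\rangle^2\|(I-P)h_r\|^2 .
\label{eq:gramN}
\end{equation}
Taking row norms in \eqref{eq:half} gives
$\|(I-P')h_r\|^2\le\lambda^2/(4v_r^\T S^{-1}v_r)$. Therefore
\[
G(N')\preceq\tfrac12\kappa^2\lambda^2\,\mathcal T(S)=\frac{\mathcal T(S)}{50t},
\qquad
G(E')\preceq\tfrac14\lambda^2S\preceq\frac S{100}.
\]
The map $\mathcal T$ is monotone and homogeneous of degree one, so
$\mathcal T(S)\preceq\omega_itS_\star$. By \eqref{eq:refit} and
$I\preceq S_\star$,
\[
S'\preceq\Big(\frac5{16}+\frac1{50}+\frac1{100}\Big)\omega_iS_\star
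+\frac{\sigma^2}2I
\preceq\frac{\omega_i+\sigma^2}2\,S_\star=\omega_{i+1}S_\star .
\]

\textbf{The final error.} All $T$ rounds succeed with probability at least $0.99$.
By (I1), (I2) and \eqref{eq:gramN},
\[
\|W-\hat W\|_F^2
\le2\kappa^2\lambda^2\tr\mathcal T(S)+\lambda^2\|S\|
\le\frac{3k}{25t}\|S\|
\le\frac3{25}\Big(\delta^2+\frac{\chi k\sigma^2}t\Big).
\]
The last step uses $\|S\|\le\chi\omega_T$ and the choice of $T$.

The subspace $\Pi$ minimizes $\sum_c\|(I-\Pi)\hat W_c\|_F^2$ among subspaces of
dimension $k$. Comparing with the row space of $H$ shows that this minimum is at
most $\|W-\hat W\|_F^2$. Hence
$\|\hat W-\Pi\hat W\Pi\|_F\le\sqrt2\,\|W-\hat W\|_F$. The projection multiplies the
squared error by at most $(1+\sqrt2)^2<6$, which proves the error bound.

If $u_1,\dots,u_k$ is a basis of $\Pi$, then the matrices
$(u_i+u_j)(u_i+u_j)^\T$ with $i\le j$ span all symmetric matrices supported on
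$\Pi$. The output is therefore a PN with at most $k(k+1)/2$ shared units.

\textbf{Cost.} The algorithm uses $2T(3n_0+(\ell+1)n_1)$ samples. We have
$p\le CT(mt)^{O(\ell)}$ and $\theta^{-1}\le C(mt)^{O(\ell)}$, so \eqref{eq:sizes}
gives the stated value of $n$. Problem \eqref{eq:sdp} is a convex quadratic program
over a semidefinite cone of size $(m+1)^{O(\ell)}$, with an explicit bound on its
solution. It can be solved to the required accuracy in polynomial time. All other
steps are linear algebra on matrices of polynomial size. \qed

\end{document}
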